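\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{\bf Decentralized Multi-Agent Reinforcement Learning with Local
Observations: No Limit Value and No Computable Near-Optimal Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
[Grosnit, Cai and Wynter, 2021] proved convergence of a decentralized
actor-critic method with deterministic policies for ergodic average-reward
problems. Their agents all see the global state, and they expected an extension
to partial observations to be hard. We show that there is an obstacle in the
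control problem itself. Two non-communicating agents, each seeing one half of the
state of a finite MDP, can be made to simulate any Turing machine, even if the
MDP mixes in a constant number of steps under every policy. Consequently the
optimal $n$-step average reward can oscillate forever between nearly $0$ and
nearly $1$, so the existence theorem for the limit value of a partially observed
MDP fails for teams. In another instance the optimum is nearly $1$ and every
algorithm earns nearly $0$, even if it knows the model. We also determine how
much communication removes the obstacle: synchronizing infinitely often, however
rarely, is sufficient, and synchronizing finitely often is not.
\end{abstract}

\section{Introduction}

Convergence theory for cooperative multi-agent reinforcement learning with the
average-reward criterion usually assumes that the state process is ergodic and
that every agent sees it \cite{Zhang,GCW}. Practical methods such as MADDPG
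\cite{Lowe} train centrally and then let each agent act on its own observations.
Grosnit, Cai and Wynter \cite{GCW} close their paper by naming this setting as a
useful and probably difficult extension. Two questions come before any particular
algorithm: is there a well-defined optimal average reward, and can an
implementable policy approach it? For a single agent with partial observations
both answers are yes, even without ergodicity \cite{RSV,CSZ}. To our knowledge
neither was known for two agents. We show that both answers are no, even under a
strong form of the ergodicity assumed in \cite{GCW}. We make three contributions:
(1) we prove that ergodic two-agent MDPs with local observations simulate
arbitrary Turing machines, at all horizons at once; (2) we deduce that the limit
value need not exist, that good policies may need linear memory or fail to be
computable, and we find the exact degrees of undecidability of the long-run
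values; and (3) we prove that infinitely many uses of the communication network
are necessary and sufficient for an algorithm to reach, on every ergodic
instance, the best reward available with sublinear communication.

\section{Background}

There are $N$ agents, a finite state space $\mc S=\prod_i\mc S^i$, a finite
action space $\mc A=\prod_i\mc A^i$, transition probabilities $P(s'|s,a)$, a team
reward $\bar R(s,a)\in[0,1]$ and an initial law $\nu$. All data are rational.
Agent $i$ observes only its component $s^i_t$ of the state $s_t$. We call this a
\emph{locally observed MDP}. It is a Dec-MDP in the sense of \cite{BGIZ}, hence a
special decentralized partially observed MDP (Dec-POMDP). As usual in that model,
the reward is not part of the observations. Observed rewards and continuous
actions are treated in a remark in Section~\ref{sec:conv}.

A deterministic \emph{silent policy} $\mu$ sets
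$a^i_t=\mu^i(s^i_0,\dots,s^i_t)$. A randomized one may also read a shared seed
$\omega$, independent of $s_0$ unless we say otherwise. This includes private
randomization. We write $R_t=\bar R(s_t,a_t)$, and $\mc F_t$ for the
$\sigma$-field of the seed, states and actions up to time $t$. Let
\[
J_n(\mu)=\frac1n\,\E\sum_{t<n}R_t,\quad V_n=\max_\mu J_n(\mu),\quad
\underline V=\sup_\mu\liminf_n J_n(\mu),\quad
\overline V=\sup_\mu\limsup_n J_n(\mu),
\]
and $V^\gamma=\sup_\mu(1-\gamma)\E\sum_t\gamma^tR_t$, where $\mu$ ranges over
deterministic silent policies.

A \emph{protocol} may also use a network. At each step any agent can request a
\emph{synchronization}, in which case all histories are pooled before the agents
act. A policy or protocol is \emph{computable} if each agent's decisions come
from a program that reads shared fair coins and halts almost surely on every
input. Time and memory are unrestricted and the program may contain the model.
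This covers online learners as well as the programs produced by centralized
training.

The first assumption below is the ergodicity hypothesis of \cite{GCW}, imposed on
all stationary deterministic policies. Our negative results hold under the
second, which implies the first and bounds the mixing time by an absolute
constant.

\begin{asm}[Ergodicity]\label{as:erg}
The chain $\{s_t\}$ is irreducible and aperiodic under every map $\mc S\to\mc A$.
\end{asm}

\begin{asm}[Two-step mixing]\label{as:mix}
Under every rule for choosing actions, even a centralized and history-dependent
one, $\Prob(s_{t+2}=s\mid\mc F_t)\ge 1/(4|\mc S|)$ for all $t$ and $s$.
\end{asm}

For every finite single-agent POMDP, Rosenberg, Solan and Vieille \cite{RSV}
proved that $V_n$ and $V^\gamma$ have a common limit. Chatterjee, Saona and
Ziliotto \cite{CSZ} proved that finite-memory policies approach it. The limit can
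therefore be computed from below, although not to a prescribed accuracy
\cite{MHC}. Recent work obtains approximation algorithms under Doeblin or
revelation conditions when signals are public \cite{CLSZ,ACL}. With an adversary
the limit can fail to exist \cite{Zil}. For teams, the finite-horizon problem is
NEXP-complete \cite{BGIZ}, and finite-state controllers are near-optimal at each
fixed discount factor \cite{BAHZ}.

\section{Local Observations and Universal Computation}

\paragraph{Machines}
A \emph{machine} has a finite set $Q$ of control states, a payoff
$r:Q\to\{0,1\}$, and $W$ infinite stacks over a finite alphabet $\Gamma$ with a
special symbol $\bot$. The \emph{label} of a configuration is its control state
together with its $W$ top symbols. At each step the machine receives a letter
$u\in\{0,1\}$. From the label and the letter, its rule selects the next control
state and one operation: push a given symbol on one stack, or pop one stack. The
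rule never pops $\bot$, so pushing $\bot$ clears a stack. With two stacks per
tape, machines simulate multitape Turing machines with constant slowdown, and we
will describe them by programs.

A \emph{run} $\xi$ is an infinite sequence of configurations and letters that
obeys the rule. Its \emph{trace} is its sequence of labels and letters. A run is
\emph{standard} if it starts in a designated state $q_0$ with all cells equal to
$\bot$. We write $r_m(\xi)$ for the payoff of configuration $m\ge0$, and
$\bar r_n(\xi)$ for the average of the first $\lceil n/2\rceil$ payoffs.

\paragraph{Simulation Theorem}
In the MDP below, the agents are free to choose the letters and can gain almost
nothing in any other way.

\begin{thm}[Simulation]\label{th:sim}
From a machine and a rational $\eps\in(0,1)$ one can compute a two-agent locally
observed MDP that satisfies Assumption~\ref{as:mix} and has the following
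properties, with absolute constants in $O(\cdot)$.
\begin{enumerate}
\item[(a)] For each standard run $\xi$, some deterministic silent policy has
$J_n=\bar r_n(\xi)+O(n^{-1/2})$ for all $n$.
\item[(b)] For each randomized silent policy there is a random standard run $\xi$
with
\begin{equation}\label{eq:sound}
J_n\le\E\,\bar r_n(\xi)+\eps+O(n^{-1/2})\qquad\text{for all }n.
\end{equation}
\item[(c)] Suppose that $\nu$ is replaced by any initial law and that the seed
may depend on $s_0$. Then \eqref{eq:sound} holds for a random run, not
necessarily standard, whose trace is computed by a fixed program from the states
and actions.
\end{enumerate}
\end{thm}

The starting point is an idea of Feige and Shamir \cite{FS} (see also \cite{CL}):
a finite-state verifier can store an unbounded tape with two provers who cannot
talk to each other. We combine it with universal hashing \cite{WC} and
hash-linked storage \cite{Merkle,BEGKN}. The verifier of \cite{FS} has a private
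state and can reject for good. Our environment can do neither, since each
coordinate of its state is seen by an agent and every state recurs under every
policy. It will instead record a failed check in the correlation between the two
agents' histories.

\paragraph{Construction}
Let $L=2W+2$. Take a prime $p\ge\max\{|Q||\Gamma|^W,\,1+2L/\eps\}$ and let $\F$
be the field with $p$ elements. We use three kinds of objects.
\begin{itemize}
\item A \emph{digest} is a pair $d=(k,h)$, with a key $k\in\F\setminus\{0\}$ and
$h\in\F$.
\item A \emph{record} is a tuple $x=(q,\sigma_1,\dots,\sigma_W,D_1,\dots,D_W)$
made of a label and one digest per stack. Its \emph{entry $w$} is
$(\sigma_w,D_w)$.
\item An \emph{opening} is a pair $o=(\rho,x)$ of a salt $\rho\in\F$ and a
record.
\end{itemize}
Encoding the label as one field element, we view an opening as a vector in $\F^L$
with $o_1=\rho$. Put
\[
f_k(o)=\sum_{\ell=1}^L o_\ell\,k^\ell ,
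\]
and say that $o$ \emph{opens} $(k,h)$ if $f_k(o)=h$.

The local state of agent $i\in\{1,2\}$ is $s^i=(d^i,\rho^i,y^i,b^i)$, consisting
of a digest, a salt and two bits. Its action is $a^i=(u^i,o^i,\tilde o^i)$,
consisting of a letter and two openings, whose records we call $x^i$ and
$\tilde x^i$. The other agent is denoted $-i$.

The \emph{next record} $X(a^i,d^i)$ is obtained from $x^i$ as follows. Apply the
rule to the label of $x^i$ and the letter $u^i$, and update the control state. If
the rule pushes $\sigma$ on stack $w$, replace entry $w$ by $(\sigma,d^i)$. If it
pops stack $w$, replace entry $w$ by entry $w$ of $\tilde x^i$.

A joint action \emph{passes} if the following tests hold for $i=1,2$:
\begin{enumerate}
\item[(T1)] $u^1=u^2$, and $x^1$ and $x^2$ have the same label;
\item[(T2)] $o^i$ opens $d^{-i}$;
\item[(T3)] if the rule pops stack $w$ for agent $i$, then $\tilde o^i$ opens the
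digest $D_w$ of $x^{-i}$.
\end{enumerate}
If it passes, set $e=0$ and let $\bar R$ be the payoff of the control state in
$x^1$. Otherwise set $e=1$ and $\bar R=0$.

To make a transition, the environment tosses a fair bit $c$, and we call $c=1$ a
\emph{tick}. It draws $\rho'^i$ and $y'^i$ uniformly and sets
$b'^i=y^i\oplus c$, so each agent can tell whether a tick occurred. Without a
tick the digests stay the same. On a tick it draws uniform keys $k'^1,k'^2$ and
sets
\begin{equation}\label{eq:tick}
h'^{-i}=f_{k'^{-i}}\big(\rho'^i,\,X(a^i,d^i)\big)+e,\qquad i=1,2 .
\end{equation}
All draws are independent.

Finally, let $x_0$ be the record with label $(q_0,\bot,\dots,\bot)$ and all
digests $(1,0)$. Under $\nu$, the keys, salts and bits $y^i$ are independent and
uniform, $b^i=0$, and $h^{-i}=f_{k^{-i}}(\rho^i,x_0)$.

After a failure, the term $e$ in \eqref{eq:tick} makes truthful openings fail at
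every later step. A false opening occasionally repairs the damage, but the agent
who submits it never learns whether it did, and so cannot know when to stop
trying. The proof is in the Appendix.

\section{Algorithms}

We use two deterministic procedures, one silent and one networked.

\paragraph{Silent Simulation}
Algorithm~\ref{alg:silent} is the policy of Theorem~\ref{th:sim}(a). Each agent
keeps a ledger of the openings that the environment has hashed for it and returns
them on demand.

\begin{algorithm}[ht]
\caption{Silent policy of agent $i$ for a standard run with letters
$u_0,u_1,\dots$}\label{alg:silent}
\begin{algorithmic}
\STATE $m\leftarrow0$ and $O[0]\leftarrow(\rho^i_0,x_0)$
\FOR{$t=0,1,\dots$}
\STATE If step $m$ of the run pops a cell pushed at step $j$, set
$\tilde o\leftarrow O[j]$; otherwise set $\tilde o\leftarrow O[m]$
\STATE Play $a^i_t=(u_m,O[m],\tilde o)$ and observe $s^i_{t+1}$
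\STATE If $b^i_{t+1}\ne y^i_t$, set
$O[m+1]\leftarrow(\rho^i_{t+1},X(a^i_t,d^i_t))$ and $m\leftarrow m+1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Networked Control with Rare Synchronization}
Now take any locally observed MDP that satisfies Assumption~\ref{as:erg}. Let
$G_n(s,\mu)$ be the expected total reward of a silent policy in $n$ steps from
the state $s$, and put
\[
G_n(s)=\max_\mu G_n(s,\mu),\qquad G_n=\max_sG_n(s),\qquad
V^+=\inf_{n\ge1}G_n/n .
\]
Let $C=|\mc S|\,p_{\min}^{-|\mc S|}$, where $p_{\min}$ is the least positive
transition probability. Algorithm~\ref{alg:net} knows the model and plans by
exhaustive search. It does not need to know $V^+$, which turns out to be
uncomputable.

\begin{algorithm}[ht]
\caption{Networked control with synchronization times
$0=T_0<T_1<\cdots$}\label{alg:net}
\begin{algorithmic}
\FOR{$j=0,1,\dots$}
\STATE Synchronize at time $T_j$, so that all agents know $s=s_{T_j}$
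\STATE Find the first deterministic silent $\mu$ that maximizes
$\min_{1\le m\le T_{j+1}-T_j}\,(G_m(s,\mu)+C)/m$
\STATE Follow $\mu$ until time $T_{j+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence}\label{sec:conv}

Fix a rational $\eps\in(0,1/2)$. An \emph{instance} is a two-agent locally
observed MDP that satisfies Assumption~\ref{as:mix}. The theorems are proved in
the Appendix.

\paragraph{Silent Convergence}
The single-agent theorems of \cite{RSV} and \cite{CSZ} both fail for two agents,
by almost the whole range of the reward.

\begin{thm}[No Limit Value]\label{th:limit}
There is an instance with
\[
\liminf_{n\to\infty}V_n\le\eps,\qquad\limsup_{n\to\infty}V_n=1,\qquad
\liminf_{\gamma\uparrow1}V^\gamma\le\eps,\qquad
\limsup_{\gamma\uparrow1}V^\gamma=1 .
\]
\end{thm}

Say that an agent \emph{uses $B(t)$ bits} if, for each $t$, its actions from time
$t$ on are determined by the seed, its local states from time $t$ on, and $B(t)$
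further bits.

\begin{thm}[Linear Memory]\label{th:mem}
There is an instance in which a computable silent policy earns $1$ at every step,
while $\limsup_nJ_n\le\eps$ for every randomized silent policy in which some
agent uses $o(t)$ bits.
\end{thm}

\begin{remark}[Variants of the model]
Theorem~\ref{th:limit} survives each of the following changes.

\emph{Real actions, as in \cite{GCW}.} Let a real action select a finite action
at random, through a smooth partition of unity that is locally constant outside a
compact set and whose members each equal $1$ on an interval. Then $P$ and
$\bar R$ are smooth with bounded derivatives. Every old policy is still
available, and every new one is a randomized old one.

\emph{Privately observed rewards, as in \cite{GCW}.} Add a third agent with one
state and one action, and give the three agents the rewards $0$, $0$ and
$3\bar R$.

\emph{Public rewards and a fixed initial state, without ergodicity.} Add a start
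state that leads to $\nu$, and send every failure to a public absorbing state of
reward $0$. By (T1), the reward tells an agent only whether a failure has
occurred. A new policy thus defines an old one, which acts as if none had
occurred and earns at least as much. Algorithm~\ref{alg:silent} is unaffected.
\end{remark}

\paragraph{Networked Convergence}
A single synchronization makes the value converge. Infinitely many make it
attainable by an algorithm.

\begin{thm}[Rare Synchronization Suffices]\label{th:net}
Under Assumption~\ref{as:erg}, for any number of agents:
\begin{enumerate}
\item[(a)] For each state $s$ we have $G_n(s)/n\to V^+$, and some deterministic
silent policy $\mu_s$ has $G_n(s,\mu_s)\ge nV^+-C$ for all $n$.
\item[(b)] Every protocol that synchronizes $o(n)$ times in expectation during
the first $n$ steps has $\limsup_nJ_n\le V^+$.
\item[(c)] For every computable schedule with $T_j/j\to\infty$, however fast it
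grows, Algorithm~\ref{alg:net} is computable and has $J_n\to V^+$.
\end{enumerate}
\end{thm}

By (a), an ergodic example for Theorem~\ref{th:limit} must have an initial state
that is not commonly known. The next theorem has no such restriction.

\begin{thm}[No Computable Near-Optimal Policy]\label{th:alg}
There is an instance with $V^+\ge1-\eps$ in which, from every initial law, every
computable protocol that almost surely synchronizes finitely often has
$\limsup_nJ_n\le\eps$. The same bound holds for silent stochastic finite-state
controllers with arbitrary real parameters.
\end{thm}

In this instance, from any known initial state, a deterministic policy earns at
least $1-\eps$ in the long run without communicating. No amount of training can
produce a silent program that earns more than $\eps$.

\begin{remark}[Two steps cannot be replaced by one]
Suppose that $P(s'|s,a)\ge\delta/|\mc S|$ always, so that with probability
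$\delta$ a transition is a fresh uniform draw. Let $Y_n$ be the optimal $n$-step
total from the uniform law. Conditioning on the history before the first such
draw gives $G_n\le Y_n+1/\delta$. The policy that attains $Y_n$ therefore earns
at least $Y_n-|\mc S|/\delta$ from every state. Hence
$G_n-(|\mc S|+1)/\delta\le nV_n\le G_n$, and $V_n\to V^+$.
\end{remark}

\paragraph{Convergence of Value Estimates}
Recall that $\Sigma^0_1$ is the level of the halting problem, $\Sigma^0_2$ is the
next level of the arithmetical hierarchy, and $\Sigma^1_1$-complete problems lie
beyond all of its levels.

\begin{thm}[Degrees of Undecidability]\label{th:deg}
Given an instance, deciding $V^+<1/2$ is $\Sigma^0_1$-complete, deciding
$\underline V>1/2$ is $\Sigma^0_2$-complete, and deciding $\overline V>1/2$ is
$\Sigma^1_1$-complete. Each problem stays as hard under the promise that the
value is at most $\eps$ or at least $1-\eps$.
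\end{thm}

A $\Sigma^0_2$-complete set is not a pointwise limit of computable guesses
\cite{Soare}. So, in contrast with the single-agent case, no algorithm produces
estimates that converge to $\underline V$ on every instance, at any rate.

\section{Conclusion}

With local observations, ergodicity does not give an average-reward team problem
a limit value, and it does not give near-optimal policies that can be stored or
computed. These statements concern optimality. They do not rule out convergence
of an actor-critic method to an equilibrium within a fixed policy class, which is
the kind of guarantee proved in \cite{GCW}. They show that every computable
policy in the class may be nearly worthless. Compared with \cite{FS}, the new
ingredient is a check that stays sound at all times in an environment with no
private state and no way to reject. Compared with \cite{Zil}, the oscillation
needs no conflict of interest. Our instances are large and rely on exact
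observations. It would be interesting to find the smallest example, and to decide
whether a limit value always exists when every observation passes through a noisy
channel of full support.

\section{Appendix}

\subsection*{Proof of Theorem \ref{th:sim}}

Write $c_t$ for the bit tossed in the transition into time $t$.

\begin{lem}\label{lem:rand}
The construction satisfies Assumption~\ref{as:mix}. Moreover:
\begin{enumerate}
\item[(i)] Given $\mc F_t$, the law of $s^i_{t+1}$ depends only on $s^i_t$. Given
also a tick, $(d^i_{t+1},\rho^i_{t+1},y^i_{t+1})$ is uniform.
\item[(ii)] Given $\mc F_{\tau-1}$, a tick at time $\tau$, and the whole sequence
$(s^i_t)_{t\ge\tau}$, the key $k^{-i}_\tau$ is uniform. Under $\nu$ with an
independent seed this also holds for $\tau=0$, with
$\mc F_{-1}=\sigma(\omega)$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition on the past and on a tick. By \eqref{eq:tick}, $h'^i$ equals
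$k'^i\rho'^{-i}$ plus a term determined by $k'^i$ and the past. As $k'^i\neq0$,
the map $\rho'^{-i}\mapsto h'^i$ is a bijection for each value of the keys.
Therefore each of the tuples
\[
(d'^1,d'^2,y'^1,y'^2)\qquad\text{and}\qquad(d'^i,\rho'^i,y'^i,k'^{-i})
\]
is uniform.

Given $\mc F_t$, the event $(c_{t+1},c_{t+2})=(1,0)$ has probability $1/4$. On
this event, $s_{t+2}$ consists of the first tuple at time $t+1$ together with
fresh salts and fresh bits $y^i$. It is thus uniform on $\mc S$, which gives
Assumption~\ref{as:mix}.

Without a tick, $s^i_{t+1}$ is a function of $s^i_t$ and fresh draws. Together
with the second tuple, this gives (i). The second tuple also shows that
$k^{-i}_\tau$ is uniform given $\mc F_{\tau-1}$ and $s^i_\tau$, and the same
calculation applies to $\nu$. By (i), the law of $(s^i_t)_{t>\tau}$ given
$\mc F_\tau$ depends only on $s^i_\tau$. Conditioning on it therefore leaves the
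key uniform, which is (ii).
\end{proof}

\paragraph{Rounds and ledgers}
For parts (a) and (b) let $\tau_0=0$. For part (c) let $\tau_0$ be the time of
the first tick. Let $\tau_1<\tau_2<\cdots$ be the later ticks. \emph{Round} $m$
is the interval $[\tau_m,\tau_{m+1})$, and its \emph{closing action} is the one
at time $\tau_{m+1}-1$. For $t\ge\tau_0$, let $M_t$ be the round that contains
$t$.

The digests are constant during round $m$. We write them as
$d^i[m]=(k^i[m],h^i[m])$. By construction,
\begin{equation}\label{eq:ledger}
h^{-i}[m]=f_{k^{-i}[m]}(O^i[m])+e[m],
\end{equation}
where $O^i[m]$ is the opening hashed for agent $i$ at time $\tau_m$. Here
$e[m+1]=1$ exactly when the closing action of round $m$ fails, and $e[0]=0$ in
(a) and (b). The tick times and the ledger $O^i[\cdot]$ are functions of the seed
and of agent $i$'s own states.

We attach a run $\xi^i$ to agent $i$. Its initial label is that of $O^i[0]$, and
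its letters are those of the agent's closing actions. The deeper initial cells
are defined as they are uncovered. If step $m$ pops an initial cell of stack $w$,
the cell below holds the symbol in entry $w$ of the record $\tilde x^i$ in the
closing action of round $m$. Cells that are never uncovered hold $\bot$. This is
a run whatever the agent does, and its trace is computable from the states and
actions. In (a) and (b) it is standard, because $\bot$ is never popped.

Consider an action $(u,o,\tilde o)$ of agent $i$ in round $m$.
\begin{itemize}
\item It is a \emph{root lie} if $o\ne O^i[m]$.
\item It is a \emph{deep lie} if the rule, applied to configuration $m$ of
$\xi^i$ and the letter $u$, pops a cell pushed at some step $j$, and
$\tilde o\ne O^i[j]$.
\item It is \emph{truthful} if it is neither.
\end{itemize}

\begin{lem}\label{lem:ledger}
Suppose that agent $i$'s closing actions before round $m$ are truthful. Then
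$O^i[m]$ has the label of configuration $m$ of $\xi^i$. If the top cell of stack
$w$ in that configuration was pushed at step $j$, then the digest $D_w$ of
$O^i[m]$ is $d^i[j]$.
\end{lem}

\begin{proof}
This holds for $m=0$. Assume it up to $m$, and let the closing action of round
$m$ be truthful. Then the map $X$ applies the same operation as step $m$ of
$\xi^i$, and it changes only the control state and one entry. A push writes the
new symbol and $d^i[m]$, as required. A pop of an initial cell uncovers another
initial cell, whose symbol is correct by the definition of $\xi^i$. A pop of a
cell pushed at step $j$ uncovers the cell that was on top in configuration $j$.
The entry is then copied from $O^i[j]$, where it is correct by induction.
\end{proof}

For a time $t\ge\tau_0$, the \emph{relevant actions} are the closing actions of
rounds $0,\dots,M_t-1$ and the action $a_t$. There is one in each round up to
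$M_t$.

\begin{lem}\label{lem:sound}
For each $t$, the probability that $t\ge\tau_0$, that $a_t$ passes, and that some
relevant action of some agent is not truthful is at most $\eps$.
\end{lem}

\begin{proof}
For each agent $i$ with a relevant lie, we select a round $j$ and an opening
$\hat o\neq O^i[j]$. If the agent has a relevant root lie, take its \emph{last}
one, and let $j$ be its round and $\hat o$ its opening $o$. Otherwise take its
\emph{first} relevant deep lie, and let $j$ be the step at which the popped cell
was pushed and $\hat o$ its opening $\tilde o$. Let $B^i$ be the event that a
pair is selected and that $\hat o$ opens $d^{-i}[j]$.

\emph{Step 1: $\Prob(B^i)\le\eps/2$.} The time $\tau_j$ and the openings $\hat o$
and $O^i[j]$ are functions of the seed and of $s^i_0,\dots,s^i_t$. Fix a time
$\tau$, and condition on $\mc F_{\tau-1}$ and on all of agent $i$'s states. This
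determines whether $\tau_j=\tau$ and, if so, it determines $\hat o$, $O^i[j]$ and
$e[j]$. By \eqref{eq:ledger}, $B^i$ then requires $k^{-i}_\tau$ to be a root of
\[
k\mapsto f_k(\hat o)-f_k(O^i[j])-e[j].
\]
This polynomial has degree between $1$ and $L$, because $f_k$ has no constant
term. The key is uniform by Lemma~\ref{lem:rand}(ii). Summing over the disjoint
events $\{\tau_j=\tau\}$ gives $\Prob(B^i)\le L/(p-1)\le\eps/2$.

Now suppose that $a_t$ passes and that neither $B^1$ nor $B^2$ occurs. We show
that all relevant actions are truthful. We use one consequence of
\eqref{eq:ledger}: if the relevant action of round $m<M_t$ fails, and that of
round $m+1$ contains no root lie, then the latter fails (T2).

\emph{Step 2: there is no root lie.} Otherwise let $m$ be the last round with
one, made by agent $i$. This lie is the one selected for agent $i$. As $B^i$ does
not occur, (T2) fails in round $m$. The failure propagates through all later
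rounds, so $a_t$ fails, a contradiction. By the same propagation, every relevant
action passes.

\emph{Step 3: there is no deep lie.} Otherwise let $m$ be the first round with
one, made by agent $i$ about a cell of stack $w$ pushed at step $j$. This lie is
the one selected for agent $i$. Lemma~\ref{lem:ledger} applies to both agents in
all rounds up to $m$. By (T1), their labels and letters agree in these rounds, so
$\xi^1$ and $\xi^2$ have performed the same operations. Hence the top cell of
stack $w$ in $\xi^{-i}$ was also pushed at step $j$. Agent $-i$ submits
$O^{-i}[m]$, whose digest $D_w$ is $d^{-i}[j]$ by Lemma~\ref{lem:ledger}. Test
(T3) now says that $B^i$ occurs, a contradiction.
\end{proof}

We can now finish the proof. By Lemmas~\ref{lem:ledger} and \ref{lem:sound},
\begin{equation}\label{eq:point}
\E R_t\le\Prob(t<\tau_0)+\E\big[\mathbf 1_{t\ge\tau_0}\,r_{M_t}(\xi^1)\big]+\eps .
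\end{equation}
The variable in brackets is $\mc F_t$-measurable, and $c_{t+1}$ is a fair bit
independent of $\mc F_t$. Setting $M_n=0$ for $n<\tau_0$, we get
\begin{equation}\label{eq:clock}
\E\sum_{\tau_0\le t<n}r_{M_t}(\xi^1)
=2\,\E\sum_{\tau_0\le t<n}c_{t+1}r_{M_t}(\xi^1)
=2\,\E\sum_{m<M_n}r_m(\xi^1)
=n\,\E\,\bar r_n(\xi^1)+O(\sqrt n).
\end{equation}
The last step holds because $M_n$ is within $1$ of a Binomial$(n,1/2)$ variable.
Since $\E\tau_0\le2$, summing \eqref{eq:point} over $t<n$ proves (b) and (c).

For (a), let both agents follow Algorithm~\ref{alg:silent}. Then
$\xi^1=\xi^2=\xi$, all actions are truthful, and every popped cell was pushed
during the run. Suppose that $e[0]=\dots=e[m]=0$. Then Lemma~\ref{lem:ledger} and
\eqref{eq:ledger} give (T1), (T2) and (T3) throughout round $m$, so $e[m+1]=0$.
Thus $R_t=r_{M_t}(\xi)$ for all $t$, and \eqref{eq:clock} proves (a). \qed

\subsection*{Proof of Theorem \ref{th:limit}}

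Let $\beta:\{0,1\}^*\to\{0,1\}$ be computable in polynomial time. The
\emph{stage machine} of $\beta$ keeps its current payoff, initially $1$, in its
control state. In stage $j=1,2,\dots$ it stores one letter $v_j$, computes
$\beta_j=\beta(v_1\dots v_j)$, and makes $\beta_j$ its payoff. It then pushes
$2^{j^2}$ tokens on a spare stack and pops them again. With a binary counter this
takes $\Theta(2^{j^2})$ steps.

In any standard run, the payoff equals $\beta_j$ from a step of order at most
$2^{(j-1)^2}$ until after step $2^{j^2}$. Hence, uniformly over standard runs,
\begin{equation}\label{eq:stage}
\bar r_n=\beta_j+O(2^{-j})\qquad\text{for }n\in I_j=[2^{j^2-j},\,2^{j^2}].
\end{equation}

Take $\beta_j=j\bmod2$ and apply Theorem~\ref{th:sim}. For odd $j$, the policy of
part (a) has $J_n=1-o(1)$ on $I_j$. For even $j$, every policy has
$J_n\le\eps+o(1)$ on $I_j$, uniformly. This proves the claims about $V_n$. For
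$V^\gamma$, use
\[
(1-\gamma)\,\E\sum_{t\ge0}\gamma^tR_t=\sum_{n\ge1}(1-\gamma)^2n\gamma^{n-1}J_n .
\]
The weights on the right sum to $1$. When $1/(1-\gamma)=2^{j^2-j/2}$, their total
on $I_j$ tends to $1$. \qed

\subsection*{Proof of Theorem \ref{th:mem}}

Take the stage machine with $\beta\equiv1$, programmed to ignore its letters.
Algorithm~\ref{alg:silent} with all letters $0$ is computable and earns $1$ at
every step.

Suppose that agent $i$ uses $o(t)$ bits. Stage $j$ pushes $K=2^{j^2}$ tokens in
fixed rounds. Let $m=\Theta(K)$ be the round after the last push. To be truthful
while these tokens are popped, the agent must announce the $K$ salts that it
received at the start of the pushing rounds.

With probability $1-o(1)$ we have $m\le\tau_m\le3m$. Condition on the seed and on
such a sequence of ticks. By Lemma~\ref{lem:rand}(i), the $K$ salts are uniform
on $\F^K$ and independent of $(s^i_t)_{t\ge\tau_m}$. For each fixed value of the
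memory at time $\tau_m$, the announcements are therefore all correct with
probability $p^{-K}$. A union bound over the memory shows that the agent's
closing actions in stage $j$ are all truthful with probability at most
$2^{o(K)}p^{-K}+o(1)$, which tends to $0$ as $j\to\infty$.

So almost surely some closing action is not truthful. That action is relevant for
all large $t$, and Lemma~\ref{lem:sound} gives $\limsup_t\E R_t\le\eps$. \qed

\subsection*{Proof of Theorem \ref{th:net}}

Given the full history up to a stopping time $\tau$, the continuation of a silent
policy is a deterministic silent policy. Its conditional expected reward over the
next $n$ steps is thus at most $G_n(s_\tau)$. In particular
$G_{m+n}\le G_m+G_n$, and $G_n/n\to V^+$ by Fekete's lemma.

(a) Fix $s$. Put $Z_0=\{s\}$, and obtain $Z_{\ell+1}$ by adding to $Z_\ell$ the
states from which every action enters $Z_\ell$ with positive probability. If
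these sets stopped growing before reaching $\mc S$, some stationary policy would
keep their complement closed, contrary to Assumption~\ref{as:erg}. So every
policy, from every state, visits $s$ within $|\mc S|$ steps with probability at
least $p_{\min}^{|\mc S|}$. The expected hitting time of $s$ is therefore at most
$C$. Stopping at that time gives
\[
G_n-C\le G_n(s)\le G_n,
\]
and so $G_n(s)/n\to V^+$.

Let $\eta>0$. The sequence $G_K-K(V^+-\eta)$, with $G_0=0$, tends to infinity, so
it exceeds all its earlier values for infinitely many $K$. For such a $K$, let
$\mu$ attain $G_K(s)$. Then for all $m\le K$,
\[
G_m(s,\mu)\ge G_K(s)-G_{K-m}\ge G_K-G_{K-m}-C\ge m(V^+-\eta)-C .
\]
Deterministic policies form a compact product of finite sets, and each
$G_m(s,\cdot)$ is continuous on it. A limit point as $\eta\to0$ and $K\to\infty$
is the required $\mu_s$.

(b) The \emph{silencing} of a protocol at time $T$ is the following behavior.
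From time $T$ on, each agent acts as if nobody had requested a synchronization,
and switches to a fixed action once it would itself request one. This agrees with
the protocol until the first request at or after $T$. Given $\mc F_T$, it is a
silent policy. Hence the protocol's expected reward in any block of $K$ steps is
at most $G_K+K\,\Prob(\text{a synchronization occurs in the block})$. Summing
over blocks gives $\limsup_nJ_n\le G_K/K$ for every $K$.

(c) Each search in Algorithm~\ref{alg:net} is finite and uses rational
arithmetic. By (a), the maximum it finds is at least $V^+$. So the first $m$
steps after $T_j$ earn at least $mV^+-C$ in expectation, for every
$m\le T_{j+1}-T_j$. Therefore
$nJ_n\ge nV^+-C\,|\{j:T_j<n\}|=nV^+-o(n)$, and (b) gives the matching upper
bound. \qed

\subsection*{Proof of Theorem \ref{th:alg}}

Agents who know the state can forge a configuration, so we need a machine that is
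hard to satisfy from every configuration. Related machines were built for the
immortality problem by Hooper \cite{Hooper} and Jeandel \cite{Jeandel}. Here a
simple one suffices, because we may pay nothing during an unbounded search.

Let $\beta$ be computable in polynomial time, and suppose that if it vanishes on
a word then it vanishes on all extensions of that word. The \emph{counter
machine} of $\beta$ has a main stack whose cells, from the top, hold pairs of
bits $(z_1,v_1),(z_2,v_2),\dots$. It repeats the following cycle.
\begin{enumerate}
\item Clear all other stacks by pushing $\bot$.
\item Move cells from the main stack to an auxiliary stack until a cell with
$z=0$ has been moved. Whenever the cell to be moved does not hold a pair of bits,
first push $(0,u)$ above it, where $u$ is the current letter. Let $\ell$ be the
number of cells moved.
\item Compute $\beta(v_1\dots v_\ell)$. If it is $0$, enter a control state that
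is never left.
\item Put the $\ell$ cells back with their $z$-bits flipped.
\item Go through $H$ further control states, whatever the stacks hold, and return
to step 1.
\end{enumerate}
Only the $H$ states of step 5 pay $1$. Call an infinite sequence $v$
\emph{admissible} if $\beta=1$ on all its prefixes.

\begin{lem}\label{lem:counter}
For a suitable $H$, computable from $\eps$ and a time bound for $\beta$:
\begin{enumerate}
\item[(i)] if an admissible sequence exists, some standard run has
$\liminf_n\bar r_n\ge1-\eps$;
\item[(ii)] a fixed program computes an admissible sequence from the trace of any
run that pays infinitely often.
\end{enumerate}
\end{lem}

\begin{proof}
Each cycle adds one to the binary counter $z$, in which missing cells count as
$0$, and leaves the existing $v$-bits unchanged.

(i) Choose the letters so that $v$ is admissible. At most $2^{1-\ell}T$ of the
first $T$ cycles move exactly $\ell$ cells. These $T$ cycles therefore contain at
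most $T\sum_\ell2^{1-\ell}\mathrm{poly}(\ell)\le C'T$ unpaid steps, for a
computable constant $C'$ that does not depend on $H$. During cycle $T+1$, at
least $HT$ steps have been paid and at most $C'(T+1)$ have not. Take
$H\ge C'/\eps$.

(ii) Such a run reaches step 1, because it pays at least once. From then on it
executes the cycles as described, because step 1 clears the workspace. It
completes infinitely many of them. The lowest bits of the counter take all their
values, so $\ell$ is unbounded. Hence $\beta=1$ on arbitrarily long prefixes of
$v$, and so on all of them. The bits of $v$ can be read from the trace during
step 2.
\end{proof}

Let $\varphi_1,\varphi_2,\dots$ be a standard enumeration of programs. Set
$\beta(v_1\dots v_\ell)=0$ if, for some $\kappa\le\ell$, the computation
$\varphi_\kappa(\kappa)$ halts within $\ell$ steps with output $v_\kappa$. Set
$\beta=1$ otherwise. A sequence is admissible exactly when
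$v_\kappa\neq\varphi_\kappa(\kappa)$ whenever the latter is defined, so
admissible sequences exist. The next fact is due to Jockusch and Soare \cite{JS},
and we recall its proof.

\begin{lem}\label{lem:js}
A program with fair coins outputs an admissible sequence with probability $0$.
\end{lem}

\begin{proof}
Otherwise, by the Lebesgue density theorem, we can fix finitely many coins so
that it succeeds with probability greater than $2/3$. Given $\kappa$, simulate it
on longer and longer coin strings until some bit is seen to be output as
$v_\kappa$ with probability greater than $1/3$. This search ends. The bit found
differs from $\varphi_\kappa(\kappa)$, since failure has probability less than
$1/3$. We obtain a total computable function that differs from every
$\varphi_\kappa$ at $\kappa$, which is impossible.
\end{proof}

Apply Theorem~\ref{th:sim} to this counter machine. Since $G_n\ge nV_n$, part (a)
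and Lemma~\ref{lem:counter}(i) give $V^+\ge1-\eps$.

Take a computable protocol that almost surely synchronizes finitely often, and
silence it at a time $T$. The result is still computable. Apply
Theorem~\ref{th:sim}(c) from time $T$, with the coins and the history up to $T$
as the seed. For each value of $s_0$, a program with fair coins can sample the
trajectory, and hence the trace of the resulting run $\xi$. By
Lemmas~\ref{lem:counter}(ii) and \ref{lem:js}, $\xi$ almost surely pays only
finitely often. So $\E\,\bar r_n(\xi)\to0$, and the original protocol has
\[
\limsup_nJ_n\le\eps+\Prob(\text{a synchronization occurs at or after }T).
\]
Now let $T\to\infty$.

Finally, the MDP and a pair of finite-state controllers form a finite Markov
chain. Its average reward is determined by absorption probabilities and
stationary laws, which are continuous in the parameters as long as the set of
zero parameters stays fixed. Controllers with rational parameters are computable,
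so the bound extends to all of them by continuity. \qed

\subsection*{Proof of Theorem \ref{th:deg}}

\emph{The value $V^+$.} We have $V^+<1/2$ exactly when $G_n<n/2$ for some $n$,
which is a $\Sigma^0_1$ condition. For hardness, take any program, let
$\beta(v_1\dots v_\ell)=0$ exactly when it halts within $\ell$ steps, and use the
counter machine. If the program never halts, then $V^+\ge1-\eps$ as above. If it
halts, then no sequence is admissible, so every run pays finitely often by
Lemma~\ref{lem:counter}(ii). Applying Theorem~\ref{th:sim}(c) to the policy
$\mu_s$ of Theorem~\ref{th:net}(a) gives $V^+\le\eps$.

\emph{The value $\underline V$.} We have $\underline V>1/2$ exactly when there
are a rational $\alpha>1/2$, an integer $n_0$ and a policy with $J_n\ge\alpha$
for all $n\ge n_0$. By compactness, such a policy exists exactly when, for every
$n_1$, some policy has $J_n\ge\alpha$ for $n_0\le n\le n_1$. The last property is
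decidable, so the condition is $\Sigma^0_2$.

Deciding whether a program enumerates a finite set is $\Sigma^0_2$-complete
\cite{Soare}. Use the stage machine with $\beta_j=0$ exactly when the program
enumerates a new element at step $j$. If the set is finite, the payoff is
eventually $1$, and $\underline V=1$. Otherwise \eqref{eq:stage} and
Theorem~\ref{th:sim}(b) give $\underline V\le\liminf_nV_n\le\eps$.

\emph{The value $\overline V$.} The condition $\overline V>1/2$ asserts the
existence of a policy with an arithmetical property, so it is $\Sigma^1_1$.

Deciding whether a nondeterministic Turing machine, started on a blank tape, has
a computation that visits a given state infinitely often is $\Sigma^1_1$-complete
\cite{Harel}. We may assume that its choices are binary. Use the stage machine
with $\beta(v_1\dots v_j)=1$ exactly when the choices $v_1,\dots,v_j$ lead to
that state at step $j$. If such a computation exists, \eqref{eq:stage} and
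Theorem~\ref{th:sim}(a) give $\overline V=1$. Otherwise every standard run pays
finitely often, and Theorem~\ref{th:sim}(b) with dominated convergence gives
$\overline V\le\eps$. \qed

\begin{thebibliography}{99}\small
\bibitem{Zhang} K. Zhang, Z. Yang, H. Liu, T. Zhang, T. Ba\c sar. Fully
decentralized multi-agent reinforcement learning with networked agents.
\emph{ICML}, 2018.
\bibitem{GCW} A. Grosnit, D. Cai, L. Wynter. Decentralized deterministic
multi-agent reinforcement learning. arXiv:2102.09745, 2021.
\bibitem{Lowe} R. Lowe, Y. Wu, A. Tamar, J. Harb, P. Abbeel, I. Mordatch.
Multi-agent actor-critic for mixed cooperative-competitive environments.
\emph{NeurIPS}, 2017.
\bibitem{RSV} D. Rosenberg, E. Solan, N. Vieille. Blackwell optimality in Markov
decision processes with partial observation. \emph{Ann. Statist.} 30, 2002.
\bibitem{CSZ} K. Chatterjee, R. Saona, B. Ziliotto. Finite-memory strategies in
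POMDPs with long-run average objectives. \emph{Math. Oper. Res.} 47, 2022.
\bibitem{BGIZ} D. Bernstein, R. Givan, N. Immerman, S. Zilberstein. The
complexity of decentralized control of Markov decision processes.
\emph{Math. Oper. Res.} 27, 2002.
\bibitem{MHC} O. Madani, S. Hanks, A. Condon. On the undecidability of
probabilistic planning and related stochastic optimization problems.
\emph{Artif. Intell.} 147, 2003.
\bibitem{CLSZ} K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto. Approximating the
uniform value in hidden stochastic games with Doeblin condition.
arXiv:2602.06480, 2026.
\bibitem{ACL} A. Asadi, K. Chatterjee, D. Lurie. The complexity of approximating
the value in revealing POMDPs with long-run average objectives.
arXiv:2609.01099, 2026.
\bibitem{Zil} B. Ziliotto. Zero-sum repeated games: counterexamples to the
existence of the asymptotic value and the conjecture
$\operatorname{maxmin}=\lim v_n$. \emph{Ann. Probab.} 44, 2016.
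\bibitem{BAHZ} D. Bernstein, C. Amato, E. Hansen, S. Zilberstein. Policy
iteration for decentralized control of Markov decision processes.
\emph{J. Artif. Intell. Res.} 34, 2009.
\bibitem{FS} U. Feige, A. Shamir. Multi-oracle interactive protocols with
constant space verifiers. \emph{J. Comput. Syst. Sci.} 44, 1992.
\bibitem{CL} A. Condon, R. Lipton. On the complexity of space bounded interactive
proofs. \emph{FOCS}, 1989.
\bibitem{WC} M. Wegman, J. L. Carter. New hash functions and their use in
authentication and set equality. \emph{J. Comput. Syst. Sci.} 22, 1981.
\bibitem{Merkle} R. Merkle. A digital signature based on a conventional
encryption function. \emph{CRYPTO}, 1987.
\bibitem{BEGKN} M. Blum, W. Evans, P. Gemmell, S. Kannan, M. Naor. Checking the
correctness of memories. \emph{Algorithmica} 12, 1994.
\bibitem{Soare} R. Soare. \emph{Recursively Enumerable Sets and Degrees}.
Springer, 1987.
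\bibitem{Hooper} P. Hooper. The undecidability of the Turing machine immortality
problem. \emph{J. Symb. Logic} 31, 1966.
\bibitem{Jeandel} E. Jeandel. On immortal configurations in Turing machines.
\emph{CiE}, 2012.
\bibitem{JS} C. Jockusch, R. Soare. $\Pi^0_1$ classes and degrees of theories.
\emph{Trans. Amer. Math. Soc.} 173, 1972.
\bibitem{Harel} D. Harel. Effective transformations on infinite trees, with
applications to high undecidability, dominoes, and fairness. \emph{J. ACM} 33,
1986.
\end{thebibliography}

\end{document}
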